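\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
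\newcommand{\tU}{\tilde{U}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normD}[1]{\left\|#1\right\|_{\mathcal{D}}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Depth 3 Suffices for Gradient Descent\\ on Radially Symmetric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Lee showed that gradient descent can learn ball indicators, which are hard to approximate with depth 2 networks. We prove a general form of this phenomenon. Consider any radial input distribution satisfying mild density and tail bounds, and any bounded radial target. In polynomial time, gradient descent on a fully connected depth 3 network comes within $\epsilon$ of the error of the best ReLU network of any fixed depth and polynomial width. All layers are trained together with one constant step size, from independent Gaussian weights and a large output bias. In particular, the function of Eldan and Shamir is learnable under its original distribution. For targets that need not be radial, we characterize weak learnability. Whenever noisy gradient descent on a regular network of any depth, with a rotation-invariant initialization, improves noticeably on the best constant, the same depth 3 network does too. Depth 2 does not have this property, even for Gaussian inputs. The proofs rest on the observation that the first gradient step exchanges the randomness of the top two layers and builds a monotone function of the input norm, with no help from the labels.
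\end{abstract}

\section{Introduction}

Radial functions are the main source of examples in which depth 3 networks are exponentially smaller than depth 2 networks \citep{ES16,SS17,SES19,BGO26}. These examples show that a small deep network exists. They do not show that training finds it. Safran and Lee \citep{SL21} closed this gap for ball indicators, which they learn by gradient descent (GD) over a frozen hidden layer, and they called the outcome an \emph{optimization-based separation}. Ren, Zhou and Ge \citep{RZG23} did the same for the cone $\max\{0,1-\norm{\bx}\}$. Both analyses are tailored to a monotone target whose shape matches the outer non-linearity.

The strongest radial separations use targets that oscillate, starting with the original one of Eldan and Shamir \citep{ES16}. Here there is reason for pessimism. An oscillating target can be almost orthogonal to every small depth 2 network, so it is unclear where a first useful gradient would come from. Malach and Shalev-Shwartz \citep{MS19} conjectured that GD fails whenever shallow networks cannot approximate the target even weakly. Abbe and Boix-Adser\`a \citep{AB22} proved that for inputs uniform on the sphere, no depth weakly learns more than depth 2 does. This leaves the following question.
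\begin{quote}
\emph{For radially symmetric data, which of the advantages of depth can gradient descent realize, and how much depth does it need?}
\end{quote}
We give two answers. For radial targets, efficient approximation at any fixed depth implies efficient learning by GD at depth 3. For arbitrary targets, depth 3 is exactly the depth at which weak learning stops improving. One training procedure gives both results.

We list our contributions and discuss earlier work below. Sec.~\ref{sec:prelims} sets up the problem and states the main theorems. Sec.~\ref{sec:lower} gives the lower bounds, and Sec.~\ref{sec:learning} analyzes GD. Complete proofs are in the appendices.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that GD on a fully connected depth 3 network learns every bounded radial function of polynomial variation, under every radial distribution satisfying Assumption~\ref{asm:data}. On any bounded radial target it competes with all ReLU networks of fixed depth and polynomial width, whatever their weights (Thm.~\ref{thm:radial}). The algorithm uses a finite sample, tolerates label noise, and has no frozen layers, projections or step size schedule.
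\item For an arbitrary bounded target, the same algorithm competes with every function that is a bounded-degree polynomial of $\bx/\norm{\bx}$ on each of polynomially many concentric shells (Thm.~\ref{thm:gd}).
\item We prove a converse that holds at every depth: a target that is uncorrelated with these functions cannot be weakly learned by a regular rotation-equivariant gradient method (Thm.~\ref{thm:lower}).
\item Together, the last two results characterize weak learnability under radial inputs and show that depth 3 attains it, while depth 2 does not (Thm.~\ref{thm:collapse}). In this setting, a squared loss form of the conjecture of \citep{MS19} is therefore true if ``shallow'' means depth 3, and false if it means depth 2.
\end{itemize}

\subsection{Related Work}

\textbf{Radial Depth Separations.} Eldan and Shamir \citep{ES16} showed that a signed sum of thin shells requires exponential width at depth 2, for constant accuracy and arbitrary weights. Simpler targets are hard at inverse polynomial accuracy \citep{SS17,SES19}. Bortolotto, Ganacim and Oliveira \citep{BGO26} adapted the method of Daniely \citep{Dan17} to Gaussian inputs, assuming bounded weights. Zhu and Ren \citep{ZR26} report that this assumption has since been removed, and they use a rank argument on the cube that resembles our proof of Proposition~\ref{prop:depth2}. We include that proposition for completeness and claim no novelty for it. None of these works studies training.

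\textbf{Optimization-Based Separations.} In \citep{SL21}, the separation from unrestricted depth 2 networks is at accuracy $O(d^{-4})$, and the separation at constant accuracy relies on bounding the weights. In \citep{RZG23}, both layers of a network with a one-dimensional bottleneck are trained by clipped gradient flow, and the separation is at accuracy $O(d^{-6})$. Thm.~\ref{thm:radial} covers the targets and distributions of both papers. To our knowledge, no guarantee for GD was known for the function of \citep{ES16}. Layer-wise training gives separations for certain non-radial hierarchical targets \citep{NDL23,DPZK25}, and separates constant from logarithmic depth \citep{RWL26}. Those papers learn structured non-radial targets to small error, and their results are not comparable with ours. Parkinson et al.\ \citep{POWSS24} separate depths 2 and 3 in sample complexity and leave optimization open.

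\textbf{Learnability and Shallow Approximation.} Malach, Yehudai, Shalev-Shwartz and Shamir \citep{MYSS21} proved that learnability by GD with Lipschitz gradients implies weak approximability at depth 3. Their approximating network has width exponential in the dimension. For radial inputs we obtain polynomial width, and GD finds the network. Abbe and Boix-Adser\`a \citep{AB22} characterized weak learnability on the sphere and the hypercube, where depth 2 suffices. Our lower bound combines their equivariance argument with the idea from \citep{MYSS21} of replacing gradients by step functions. The second ingredient is needed because symmetry puts no constraint on the radial direction.

\textbf{Feature Learning in One Step.} Using one large gradient step to create features is a well-established technique \citep{DLS22,BES22}. In \citep{NDL23}, this step applies the kernel of the first layer to the labels. Ours applies it to the constant function. Malach, Kamath, Abbe and Srebro \citep{MKAS21} showed, with a purpose-built model, that a non-zero initial output lets GD exploit the input distribution even when the tangent kernel is useless. We obtain such an effect in a fully connected network. After the first step we use a linearization argument in the style of \citep{JGH18,COB19}, centered at a point far from the initialization.

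\section{Preliminaries and Main Results}\label{sec:prelims}

\subsection{Notation and Terminology}

Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_F$ is the Frobenius norm. The letter $C$ denotes universal constants, and $A\lesssim B$ means $A\le CB$.

A \emph{problem} is a distribution of $(\bx,y)$ on $\reals^d\times[-1,1]$, where $d\ge2$. We write $\Dcal$ for the law of $\bx$, and we call $f(\bx)\coloneqq\E[y\mid\bx]$ the \emph{target}. The norm and inner product of $L^2(\Dcal)$ carry the subscript $\Dcal$. The excess squared loss of a predictor $g$ is $\normD{g-f}^2$. Its improvement over the best constant is
\begin{equation}\label{eq:edge}
\edge(g)\coloneqq\Var(y)-\E\,(g(\bx)-y)^2=2\inner{f-\E f,g}_\Dcal-\normD{g-\E f}^2 .
\end{equation}

\begin{assumption}[Radial Inputs]\label{asm:data}
$\Dcal$ is invariant under orthogonal maps. For some $Q\ge1$, the norm $\norm{\bx}$ has a density bounded by $Q$, and $\pr[\norm{\bx}>t]\le Q/t$ for all $t>0$.
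\end{assumption}

We train the fully connected depth 3 network
\begin{equation}\label{eq:arch}
N_{\btheta}(\bx)\coloneqq a_0+\frac1{\sqrt r}\sum_{j=1}^r a_j\,\sigma\p{b_j+\frac1{\sqrt m}\sum_{i=1}^m W_{ji}\erf\p{\inner{\bu_i,\bx}+c_i}},
\end{equation}
where $\sigma(z)\coloneqq\max\{-1,\min\{1,z\}\}$, with the convention $\sigma'(z)=\one{|z|<1}$. These are the two activations of \citep{SL21}, with the clipped ReLU recentered so that it is odd. \emph{GD with budget $T$} means $T$ steps of size $1$ on the empirical squared loss, applied to all parameters. The widths, sample size and initialization are determined by $T$ (Assumption~\ref{asm:init}), and the running time is $\poly(d,T)$.

\begin{definition}\label{def:regular}
For $S\ge1$, a function $g:\reals^d\to\reals$ is \emph{$S$-regular} if $\norm{g}_{L^4(\Dcal)}\le S$ and, for every unit vector $\be$ and every $t\ge1$, the total variation of $\rho\mapsto g(\rho\be)$ on $(0,t]$ is at most $St^2$. A parameter vector $\btheta$ of a model is $S$-regular if $N_{\btheta}$ and $\inner{\nabla_{\btheta}N_{\btheta},\bz}$ are $S$-regular functions of $\bx$ for every unit vector $\bz$.
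\end{definition}

Suppose that $\E\norm{\bx}^4\le\poly(d)$. Then ReLU networks of constant depth, with polynomial width and weights, have $\poly(d)$-regular parameters (Lemma~\ref{lem:examples}). The same holds at any depth if the output and gradient are $\poly(d)$-Lipschitz in $\bx$ and of polynomial size at the origin, which is the kind of assumption made in \citep{MYSS21}.

Given $M\ge1$, split $[0,\infty)$ into consecutive intervals $I_1,\dots,I_M$ with $\pr[\norm{\bx}\in I_s]=1/M$. Let $V_{k,M}$ be the space of functions that, on each shell $\{\norm{\bx}\in I_s\}$, equal a polynomial of degree at most $k$ in $\bx/\norm{\bx}$. Let $\Pi_{k,M}$ be the orthogonal projection onto $V_{k,M}$ in $L^2(\Dcal)$.

Finally, we define the methods against which we compare, following \citep{AB22}.

\begin{definition}\label{def:learner}
An \emph{equivariant learner} uses a model $N_{\btheta}(\bx)=F(U\bx,\btheta')$ with parameters $\btheta=(U,\btheta')\in\reals^p$, where $U$ is a matrix. An orthogonal matrix $R$ acts by $\btheta R\coloneqq(UR,\btheta')$. The law of $\btheta_0$ is invariant under this action. At step $t$ the learner observes
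\[
\bd_t\coloneqq\E\left[(N_{\btheta_t}(\bx)-y)\nabla_{\btheta}N_{\btheta_t}(\bx)\right]+\bnu_t,\qquad \bnu_t\sim\Ncal(0,\tau^2I_p)\text{ independent},
\]
and sets $\btheta_{t+1}=\Psi_t(\btheta_0,\bd_0,\dots,\bd_t)$, where $\Psi_t$ commutes with the action. Derivatives of $F$ at kinks follow a fixed convention.
\end{definition}

This includes every architecture that reads its input through a fully connected layer with i.i.d.\ centered Gaussian weights. It allows momentum, weight decay, arbitrary step size schedules and layer-wise training.

\subsection{Main Results}

Our first theorem says that for radial problems, approximation is sufficient for learning.

\begin{theorem}\label{thm:radial}
Suppose that Assumption~\ref{asm:data} holds and that $f$ is radial. Let $S\ge1$, $\epsilon,\delta\in(0,1)$ and $T\ge(dQS/(\epsilon\delta))^C$. With probability at least $1-\delta$, GD with budget $T$ returns a network satisfying
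\[
\normD{N_{\btheta_T}-f}\le\inf_{g\text{ is $S$-regular}}\normD{g-f}+\epsilon .
\]
If $S\ge2(w+1)^\ell$, the same bound holds with the infimum taken over all ReLU networks with $\ell$ hidden layers of width $w$ and arbitrary real weights.
\end{theorem}

The proof is in Appendix~\ref{app:radial}. The algorithm needs no information about the target or the distribution beyond a large enough budget.

Our second theorem makes no symmetry assumption on the target. In its statement, all bounds are required for sufficiently large $d$.

\begin{theorem}\label{thm:collapse}
Consider a sequence of problems, one in each dimension $d$, satisfying Assumption~\ref{asm:data} with $Q\le\poly(d)$. The following statements satisfy (a)$\Rightarrow$(b)$\Rightarrow$(c).
\begin{itemize}
\item[(a)] There is an equivariant learner, of any depth, with $p,T,1/\tau\le\poly(d)$, such that with probability at least $1/\poly(d)$ the iterates $\btheta_0,\dots,\btheta_T$ are $\poly(d)$-regular and $\edge(N_{\btheta_T})\ge1/\poly(d)$.
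\item[(b)] There are a constant $k$ and $M\le\poly(d)$ with $\normD{\Pi_{k,M}f-\E f}\ge1/\poly(d)$.
\item[(c)] With some budget $T\le\poly(d)$, GD on the depth 3 network in \eqref{eq:arch} attains edge at least $1/\poly(d)$ with probability at least $1-1/d$.
\end{itemize}
If $\E\norm{\bx}^4\le\poly(d)$, then (a) and (b) are equivalent, and the learner in (a) can be taken to be noisy GD on the network in \eqref{eq:arch}.

Depth 3 cannot be lowered. For $\bx\sim\Ncal(0,I_d)$ and $y=\cos(2\norm{\bx}^2)$, GD with budget $\poly(d,1/\epsilon,1/\delta)$ attains loss at most $\epsilon$ with probability at least $1-\delta$. For this problem $\Var(y)\to\frac12$, and every depth 2 network of width $w$, with arbitrary weights and a polynomially bounded activation, has edge at most $4we^{-d/36}$.
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. Some regularity is necessary in (a). With a uniformly random orthogonal $U$, the model $\cos(2^d\norm{U\bx}^2)$ fits the target $\cos(2^d\norm{\bx}^2)$ without any training, although (b) fails for this target under Gaussian inputs.

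The results have limits. Thm.~\ref{thm:collapse} concerns weak learning only, and more depth may still help to reach small error on non-radial targets. Our polynomials have very high degree. The analysis also depends on the large initial output bias, on the step size being $1$, and on the shape of $\sigma$. We make no claim about ReLU networks under their default initialization.

\subsection{The Distributions and Targets Covered}

The standard Gaussian satisfies Assumption~\ref{asm:data} with $Q=\sqrt d$, and the target $\sin(4\pi\sqrt d\norm{\bx}^2)$ of \citep{BGO26} is $O(\sqrt d)$-regular. The heavy-tailed distribution of \citep{ES16} and both distributions of \citep{SL21} satisfy the assumption with $Q\le\poly(d)$ for large $d$, by the estimates in \citep[Appendix~A]{SL21}. The assumption survives polynomial rescaling, so it also covers \citep{RZG23}. Ball indicators and the cone are $1$-regular.

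The hard function of \citep{ES16} is a signed sum of $O(d^2)$ indicators of disjoint shells, so it is $O(d^2)$-regular. Thm.~\ref{thm:radial} therefore turns the original exponential separation into an optimization-based one, at constant accuracy and with no restriction on the depth 2 weights.

\section{Lower Bounds for Weak Learning}\label{sec:lower}

Let $N_{d,l}$ be the dimension of the space of spherical harmonics of degree $l$ on the unit sphere of $\reals^d$. For $d\ge3$ it increases with $l$, and for fixed $l$ it is $\Theta(d^l)$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asm:data} holds and $d\ge3$. For $k\ge0$ and $M\ge1$, let
\[
\Delta\coloneqq\normD{\Pi_{k,M}f-\E f}+2Q^2M^{-1/20}+N_{d,k+1}^{-1/2}.
\]
Then every equivariant learner satisfies, for all $S\ge1$ and $\epsilon>0$,
\[
\pr\left[\btheta_0,\dots,\btheta_T\text{ are $S$-regular and }\edge(N_{\btheta_T})\ge\epsilon\right]\le\p{\frac{T\sqrt p}{\tau}+\frac2\epsilon}S\Delta .
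\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, compares the learner with a copy trained on constant labels. Regularity hides the high radial frequencies of $f$ from this copy, and symmetry hides the high angular frequencies. Only the projection onto $V_{k,M}$ remains visible.

The next bound shows that depth 2 cannot always use what remains.

\begin{proposition}\label{prop:depth2}
Let $d\ge3$, $\bx\sim\Ncal(0,I_d)$ and $y=\cos(2\norm{\bx}^2)$. Let $N(\bx)=b_0+\sum_{j=1}^wg_j(\inner{\bu_j,\bx})$, where the $g_j$ are measurable and polynomially bounded. Then $\edge(N)\le4we^{-d/36}$.
\end{proposition}

The proof is in Appendix~\ref{app:depth2}.

\section{Learning with a Depth 3 Network}\label{sec:learning}

Write $\hE$ for the average over $n$ i.i.d.\ examples. The iteration is
\[
\btheta_{t+1}=\btheta_t-\nabla\hat L(\btheta_t),\qquad \hat L(\btheta)\coloneqq\tfrac12\hE\,(N_{\btheta}(\bx)-y)^2 .
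\]

\begin{assumption}[Sizes and Initialization]\label{asm:init}
Given the budget $T$, set $r=T^{24}$, $n=r^2$, $m=r^{10}$ and $\beta=T^{-1/4}$. The output bias starts at $a_0=r^{3/2}$. The other parameters are independent, with
\[
(\bu_i,c_i)\sim\Ncal(0,I_{d+1}),\quad W_{ji}\sim\Ncal(0,m^{-2}),\quad b_j\sim\Ncal(0,\beta^2r^{-2}),\quad a_j\sim\Ncal(0,r^{-2}).
\]
\end{assumption}

\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{asm:data} and \ref{asm:init}, let $k\ge0$, $M\ge1$, $\epsilon,\delta\in(0,1)$ and $T\ge\p{(d+k)QM/(\epsilon\delta)}^{C(k+1)}$. With probability at least $1-\delta$,
\[
\normD{N_{\btheta_T}-f}\le\normD{\Pi_{k,M}f-f}+\epsilon .
\]
This remains true if each update is perturbed by an arbitrary vector of norm at most $1/r$. If $\E\norm{\bx}\le Q$, one may in addition replace $\hE$ by the population expectation.
\end{theorem}

All the results of this section hold for these two variants as well. The proof of the theorem is in Appendix~\ref{app:gd}. It has four parts, which we describe in turn. Only the last one uses radial symmetry. Throughout, $T$ is assumed to exceed both $Q$ and a universal constant.

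\subsection{The First Step Exchanges the Top Two Layers}

Let $\bw_j\coloneqq(b_j,W_{j1},\dots,W_{jm})$. Using the \emph{initial} parameters, define
\[
\bphi(\bx)\coloneqq\p{1,\ \big(m^{-1/2}\erf(\inner{\bu_i,\bx}+c_i)\big)_{i\le m}},\quad
\bmu\coloneqq\E_{\Dcal}\,\bphi,\quad \xi_j\coloneqq-ra_j,\quad \zeta_j\coloneqq-rb_j .
\]
Thus $\xi_j\sim\Ncal(0,1)$ and $\zeta_j\sim\Ncal(0,\beta^2)$ are independent, and $\norm{\bphi},\norm{\bmu}\le\sqrt2$. Define $\psi_m(\bx)\in[-1,1]$ by $\inner{\bmu,\bphi(\bx)}=1+\psi_m(\bx)$.

The \emph{reference point} $\bar{\btheta}$ keeps the initial first layer and has $a_0=0$, $a_j=\zeta_j$ and $\bw_j=\xi_j\bmu$. For any $\btheta$, its displacement from $\bar{\btheta}$ in the top two layers is
\[
\bv(\btheta)\coloneqq\p{a_0,\ (a_j-\zeta_j)_{j\le r},\ (\bw_j-\xi_j\bmu)_{j\le r}}.
\]

\begin{proposition}\label{prop:first}
There is an event $\mathcal E$ of probability $1-O(T^{-1/2})$ on which $\norm{\bv(\btheta_1)}\le3$.
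\end{proposition}

At initialization the residual is almost the constant $r^{3/2}$. The resulting step turns the output weights into hidden weights along $\bmu$, and it turns the hidden biases into output weights. The same step cancels the large output bias, so the exchange happens only once. The new output weights $\zeta_j$ are independent of the new slopes $\xi_j$, which keeps the output small.

The second layer moves by about $\sqrt r$ in this step, and no linearization at $\btheta_0$ could prove Thm.~\ref{thm:gd}. On $\mathcal E$, all second-layer neurons are in their linear range near $\btheta_0$, so the network there has depth 2 and width $m$. Every function in its linearization is a limit of depth 2 networks of width $2m$, and so obeys the bound of Proposition~\ref{prop:depth2} with $w=2m$.

\subsection{Convergence of Gradient Descent}

The output at $\bar{\btheta}$, and its gradient in the top two layers, are
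\begin{align*}
\bar N(\bx)&=r^{-1/2}\sum_{j}\zeta_j\sigma(\bar h_j),\qquad\text{where }\bar h_j\coloneqq\xi_j(1+\psi_m(\bx)),\\
\Phi(\bx)&=\p{1,\ \big(r^{-1/2}\sigma(\bar h_j)\big)_{j\le r},\ \big(r^{-1/2}\zeta_j\sigma'(\bar h_j)\bphi(\bx)\big)_{j\le r}}.
\end{align*}
Let $\ell_{\bv}\coloneqq\bar N+\inner{\bv,\Phi}$. From the second step on, GD follows this linear model.

\begin{proposition}\label{prop:track}
On $\mathcal E$, every $\bv$ satisfies $\normD{N_{\btheta_T}-f}\le\normD{\ell_{\bv}-f}+C(1+\norm{\bv})/\sqrt T$.
\end{proposition}

\subsection{The Linear Model Contains Products}

For $(\bu,c)\sim\Ncal(0,I_{d+1})$, an independent $\bx'\sim\Dcal$, and a square-integrable function $\chi(\bu,c)$, let
\[
\psi(\bx)\coloneqq\E\left[\erf(\inner{\bu,\bx'}+c)\erf(\inner{\bu,\bx}+c)\right],\qquad
q_\chi(\bx)\coloneqq\E\left[\chi(\bu,c)\erf(\inner{\bu,\bx}+c)\right].
\]
We say that $f^\circ$ has \emph{complexity at most $\Lambda$} if it is a finite sum
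\[
f^\circ(\bx)=\sum_l G_l(\psi(\bx))\,q_{\chi_l}(\bx)\qquad\text{with}\qquad 1+\sum_l\Lip(G_l)\norm{\chi_l}_{L^2}\le\Lambda,
\]
where each $G_l:\reals\to\reals$ is Lipschitz and vanishes outside $[0,1]$.

\begin{proposition}\label{prop:products}
If $f^\circ$ has complexity at most $\Lambda$, there is a vector $\bv^\circ$, depending on the initialization, with $\E\normD{\ell_{\bv^\circ}-f^\circ}\lesssim\Lambda T^{-1/4}$ and $\E\norm{\bv^\circ}\lesssim\Lambda T^{1/4}$.
\end{proposition}

The gates $\sigma'(\bar h_j)$ are step functions of $\psi_m\approx\psi$ with random thresholds. They provide the factors $G_l(\psi)$, and $\bphi$ provides the factors $q_{\chi_l}$.

\subsection{For Radial Inputs the Learned Feature Determines the Norm}

Under Assumption~\ref{asm:data}, $\psi$ is a decreasing function of $\norm{\bx}$, and its slope is at least inverse polynomial on all radii that matter (Lemma~\ref{lem:monotone}). Lipschitz functions of the norm are therefore Lipschitz functions of $\psi$, however much they oscillate. This gives the last ingredient.

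\begin{proposition}\label{prop:shells}
Under Assumption~\ref{asm:data}, for all $k\ge0$, $M\ge1$ and $\epsilon\in(0,1)$ there is a function $f^\circ$ of complexity at most $((d+k)QM/\epsilon)^{C(k+1)}$ with $\normD{f^\circ-\Pi_{k,M}f}\le\epsilon$.
\end{proposition}

\appendix

\section{Proofs from Sec.~\ref{sec:prelims} -- Main Results}

Under Assumption~\ref{asm:data}, the radius $\rho=\norm{\bx}$ and the direction $\bx/\rho$ are independent, and the direction is uniform. Let $A_M$ be the conditional expectation given the direction and the index of the shell. Let $H_k$ act on each sphere as the projection onto harmonics of degree at most $k$. These orthogonal projections act on different variables. Hence they commute, and $\Pi_{k,M}=H_kA_M$.

\subsection{Proof of Thm.~\ref{thm:radial}}\label{app:radial}

\begin{lemma}\label{lem:steps}
If $g$ is $S$-regular, then $\normD{g-A_Mg}\le2SQ^2M^{-1/20}$.
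\end{lemma}
\begin{proof}
Let $J=\lceil M^{4/5}\rceil$, and let $O$ be the union of the last $J$ shells. Since $A_M$ is an orthogonal projection on each shell separately, Cauchy--Schwarz gives
\[
\E[(g-A_Mg)^2\mathbf 1_O]\le\E[g^2\mathbf 1_O]\le S^2\sqrt{J/M}\le\sqrt2\,S^2M^{-1/10}.
\]
By the tail bound, the other shells lie within radius $t=QM^{1/5}$. Fix a direction, and let $o_s$ be the oscillation of $g$ along that ray inside shell $s$. Then $|g-A_Mg|\le o_s$ there, and $\sum_{s\le M-J}o_s\le St^2$. So these shells contribute at most $(St^2)^2/M=S^2Q^4M^{-1/5}$ to $\normD{g-A_Mg}^2$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:radial}]
Take $M=\lceil(4SQ^2/\epsilon)^{20}\rceil$. Since $f$ is radial, $\Pi_{0,M}f=A_Mf$. For every $S$-regular $g$, Lemma~\ref{lem:steps} gives
\[
\normD{f-A_Mf}\le\normD{f-A_Mg}\le\normD{f-g}+\epsilon/2 .
\]
The first claim now follows from Thm.~\ref{thm:gd} with $k=0$ and accuracy $\epsilon/2$.

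Let $g$ be a ReLU network with $\ell$ hidden layers of width $w$. Along a ray, each layer cuts each affine piece into at most $w+1$ pieces, so $g$ is continuous with at most $(w+1)^\ell$ affine pieces. The clipped function $\sigma\circ g$ varies by at most $2$ on each piece, so it is $2(w+1)^\ell$-regular. As $|f|\le1$, we have $|\sigma\circ g-f|\le|g-f|$. This proves the second claim.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:collapse}}\label{app:collapse}

\begin{lemma}\label{lem:examples}
Suppose that $\E\norm{\bx}^4\le\poly(d)$. Consider either a ReLU network of constant depth or the network in \eqref{eq:arch}, with $p\le\poly(d)$ parameters. Then every $\btheta$ with $\norm{\btheta}\le\poly(d)$ is $\poly(d)$-regular.
\end{lemma}
\begin{proof}
At the cost of a factor $\sqrt p$, it suffices to treat $N_{\btheta}$ and its partial derivatives. All of these are bounded by $\poly(d)(1+\norm{\bx})$, which gives the $L^4$ bound. It remains to bound their variation along a fixed ray.

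For a ReLU network, induction on the layers splits the ray into $\poly(d)$ intervals, some of them single points, on which the activation pattern is constant. On each interval the functions in question are affine. Their variation on $(0,t]$, including jumps, is thus at most $\poly(d)\,t$.

For \eqref{eq:arch}, we use the fact that a non-trivial linear combination of $m$ univariate Gaussian densities with distinct variances has at most $2(m-1)$ zeros \citep{KMV10}. Sign changes persist under small perturbations, so there are at most $2(m-1)$ sign changes even if some variances coincide. Along the ray, the derivative of a second-layer pre-activation $h_j$ is a combination of at most $m$ Gaussian densities. Hence $h_j$ has at most $2m$ monotone pieces, and the gate $\sigma'(h_j)$ has variation at most $4m$. Each function in question is a sum of $\poly(d)$ terms, each being a product of at most one gate with a function whose size and Lipschitz constant on $(0,t]$ are at most $\poly(d)\,t$. Its variation is therefore at most $\poly(d)\,t^2$.
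\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:collapse}]
\emph{(a)$\Rightarrow$(b).} By Thm.~\ref{thm:lower}, there is a constant $c$ such that for all large $d$ we have $\Delta\ge d^{-c}$ for every $k$ and $M$. Choose a constant $k>2c$ and $M=\lceil(8Q^2d^c)^{20}\rceil$. For large $d$, the last two terms of $\Delta$ are each at most $d^{-c}/4$. Hence $\normD{\Pi_{k,M}f-\E f}\ge d^{-c}/2$.

\emph{(b)$\Rightarrow$(c).} Let $\kappa=\normD{\Pi_{k,M}f-\E f}$. Since $V_{k,M}$ contains the constants, $\normD{\Pi_{k,M}f-f}^2=\normD{f-\E f}^2-\kappa^2\le1$. Apply Thm.~\ref{thm:gd} with $\epsilon=\kappa^2/6$ and $\delta=1/d$. With probability at least $1-1/d$,
\[
\edge(N_{\btheta_T})=\normD{f-\E f}^2-\normD{N_{\btheta_T}-f}^2\ge\kappa^2-3\epsilon=\kappa^2/2 .
\]

\emph{(b)$\Rightarrow$(a) under the moment bound.} Enlarge $Q$ so that $\E\norm{\bx}\le Q$. Run GD on \eqref{eq:arch} with population gradients and noise level $\tau=1/(2r\sqrt p)$. This is an equivariant learner. With probability at least $1-Te^{-p/2}$, all the noise vectors have norm at most $1/r$. So Thm.~\ref{thm:gd} gives edge $\kappa^2/2$ as above, with probability $1-o(1)$. On $\mathcal E$, the iterates $\btheta_1,\dots,\btheta_T$ satisfy \eqref{eq:region} below, and $\norm{\btheta_0},\norm{\bar{\btheta}}\le\poly(d)$ with probability $1-o(1)$. In that case all the iterates have polynomial norm, and Lemma~\ref{lem:examples} shows that they are $\poly(d)$-regular.

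\emph{The example.} The function $\cos(2\norm{\bx}^2)$ is $2$-regular, so Thm.~\ref{thm:radial} applies. Since $|\E e^{i\omega\norm{\bx}^2}|=(1+4\omega^2)^{-d/4}$, we have $\E y\to0$ and $\E y^2\to\frac12$. The bound for depth 2 is Proposition~\ref{prop:depth2}.
\end{proof}

\section{Proofs from Sec.~\ref{sec:lower} -- Lower Bounds}

In this appendix $f_0\coloneqq f-\E f$, so that $\normD{f_0}\le1$.

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:rotation}
If $g$ is $S$-regular and $R$ is a uniformly random orthogonal matrix, then $\E_R\inner{f_0,g\circ R}_\Dcal^2\le S^2\Delta^2$.
\end{lemma}
\begin{proof}
Write $f_0=\Pi_{k,M}f_0+(I-A_M)f_0+h$, where $h=(I-H_k)A_Mf_0$. The function $g\circ R$ is $S$-regular. Its inner product with the first term is at most $S\normD{\Pi_{k,M}f_0}$ in absolute value. Its inner product with the second term is at most $2SQ^2M^{-1/20}$ in absolute value, by self-adjointness of $A_M$ and Lemma~\ref{lem:steps}.

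For the third term, let $h_\rho,g_\rho$ be the restrictions to the sphere of radius $\rho$, with the uniform probability measure. Let $h_{\rho,l},g_{\rho,l}$ be their harmonic components of degree $l$. Schur orthogonality gives
\[
\E_R\inner{h_\rho,g_\rho\circ R}^2=\sum_{l>k}\frac{\norm{h_{\rho,l}}^2\norm{g_{\rho,l}}^2}{N_{d,l}}\le\frac{\norm{h_\rho}^2\norm{g_\rho}^2}{N_{d,k+1}} .
\]
Averaging over $\rho$ with the Minkowski and Cauchy--Schwarz inequalities, we get $(\E_R\inner{h,g\circ R}_\Dcal^2)^{1/2}\le SN_{d,k+1}^{-1/2}$. The triangle inequality in $L^2(R)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The \emph{null run} is the same learner with $y$ replaced by the constant $\E y$. Stop each run at its first iterate that is not $S$-regular. The form of the model gives
\[
N_{\btheta R}(\bx)=N_{\btheta}(R\bx),\qquad \nabla N_{\btheta R}(\bx)=\big(\nabla N_{\btheta}(R\bx)\big)R .
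\]
Since $\Dcal$ is invariant, the set of $S$-regular parameters is invariant, and the null gradient commutes with the action. The noise is isotropic. By induction, the law of the stopped null run is invariant.

At an $S$-regular $\btheta$, the real and null gradients differ by $D(\btheta)\coloneqq\E[f_0(\bx)\nabla N_{\btheta}(\bx)]$. The action is an isometry of $\reals^p$, so Lemma~\ref{lem:rotation} gives
\[
\E_R\norm{D(\btheta R)}^2=\sum_{i=1}^p\E_R\inner{f_0,(\partial_iN_{\btheta})\circ R}_\Dcal^2\le pS^2\Delta^2 .
\]
Start both runs from the same $\btheta_0$. While their histories agree and they have not stopped, couple the next observations optimally. These are Gaussians with covariance $\tau^2I_p$, so they differ with probability at most $\norm{D(\btheta_t)}/\tau$. Take the expectation along the null run and use its invariance. The probability that the two runs ever differ is then at most $T\sqrt pS\Delta/\tau$.

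By \eqref{eq:edge}, $\edge(N)\le2|\inner{f_0,N}_\Dcal|$. By invariance, Lemma~\ref{lem:rotation} and Markov's inequality, the probability that the null run stays regular and ends with edge at least $\epsilon$ is at most $2S\Delta/\epsilon$. Adding the two probabilities proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:depth2}}\label{app:depth2}

\begin{proof}
Write $g^{(l)}$ for the Hermite component of degree $l$ of a function $g$. The odd components of $f$ vanish.

\emph{Low degrees.} Let $F=\exp(2i\norm{\bx}^2)$, so that $f=\operatorname{Re}F$. Let $\bx,\bx'$ be standard Gaussian vectors with correlation $2^{-1/2}$. For each coordinate, $x_j+x_j'$ and $x_j-x_j'$ are independent, and the product of their variances is $2$. Hence $\E\exp(2i(x_j^2-x_j'^2))=(1+4\cdot2)^{-1/2}=1/3$. Mehler's formula gives
\[
\sum_{l\ge0}2^{-l}\normD{F^{(2l)}}^2=\E\big[F(\bx)\overline{F(\bx')}\big]=3^{-d},
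\qquad\text{so}\qquad\sum_{l<d}\normD{f^{(2l)}}^2\le(2/3)^d .
\]

\emph{High degrees.} Identify the Hermite space of degree $2l$ isometrically with the symmetric tensors of order $2l$, and view these as $d^l\times d^l$ matrices. The component of a function of $\inner{\bu,\bx}$ is a multiple of $\bu^{\otimes2l}$. So $N^{(2l)}$ has rank at most $w$.

The invariant symmetric tensors are the multiples of $Z=\E\,\be^{\otimes2l}$, where $\be$ is uniform on the unit sphere. Hence $f^{(2l)}$ is a multiple of $Z$. Put $\alpha(s)=\E|e_1|^s$. Then $\norm{Z}_F^2=\alpha(2l)$. The non-zero eigenvalues of $Z$ are those of the kernel $\inner{\be,\be'}^l$ on the sphere, so they are at most $\alpha(l)$ by Schur's test. A matrix of rank at most $w$ has nuclear norm at most $\sqrt w$ times its Frobenius norm. Therefore
\[
\left|\inner{f^{(2l)},N^{(2l)}}_\Dcal\right|\le\sqrt{w\,\alpha(l)^2/\alpha(2l)}\ \normD{f^{(2l)}}\normD{N^{(2l)}}.
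\]
The function $\alpha(s)$ is proportional to $\Gamma(\frac{s+1}2)/\Gamma(\frac{s+d}2)$. With $J=\lfloor(d-1)/2\rfloor\ge d/4$, this gives
\[
(\ln\alpha)''(s)=\sum_{j\ge0}\p{\frac1{(s+1+2j)^2}-\frac1{(s+d+2j)^2}}\ge\sum_{0\le j<J}\frac1{(s+1+2j)^2}.
\]
The right-hand side is positive, and it is at least $1/(36d)$ for $s\in[0,2d]$. Since $\alpha(0)=1$, for $l\ge d$ we get
\[
\ln\frac{\alpha(2l)}{\alpha(l)^2}=\int_0^l\!\int_0^l(\ln\alpha)''(s+s')\,ds\,ds'\ge\frac d{36}.
\]

Summing over the degrees with Cauchy--Schwarz yields $|\inner{f_0,N}_\Dcal|\le\kappa\normD{N-\E N}$, where $\kappa=(2/3)^{d/2}+\sqrt w\,e^{-d/72}$. By \eqref{eq:edge},
\[
\edge(N)\le2\kappa\normD{N-\E N}-\normD{N-\E N}^2\le\kappa^2\le4we^{-d/36}.\qedhere
\]
\end{proof}

\section{Proofs from Sec.~\ref{sec:learning} -- Gradient Descent}

Let $\tx=(\bx,1)$, and let $\tU$ be the matrix with rows $(\bu_i,c_i)$. Write $h_j$ for the pre-activation of the $j$-th neuron in the second layer, $\ba=(a_1,\dots,a_r)$ and $\bb=(b_1,\dots,b_r)$. Since $|\sigma'|\le1$ and $|\erf'|\le2$, every $\btheta$ and $\bx$ satisfy
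\begin{equation}\label{eq:gradU}
\norm{\nabla_{\tU}N_{\btheta}(\bx)}_F\le2(rm)^{-1/2}\norm{\ba}\norm{W}_F\norm{\tx}=2r^{-11/2}\norm{\ba}\norm{W}_F\norm{\tx}.
\end{equation}
With the initialization held fixed, let $\Sigma=\E[\Phi\Phi^\top]$ and $\bg=\E[(y-\bar N)\Phi]$. Let $\hat{\bmu},\hat\Sigma,\hat{\bg}$ be the versions of $\bmu,\Sigma,\bg$ with $\hE$ in place of $\E$.

\subsection{Proof of Proposition~\ref{prop:first}}

Let $\mathcal E$ be the event that all of the following hold.
\begin{itemize}
\item[(E1)] $\sum_j\xi_j^2\le2r$ and $\frac1r\sum_j\sigma(2\xi_j)^2\le0.87$. The fraction of the $\xi_j$ in any interval differs from the Gaussian measure of that interval by at most $r^{-1/3}$.
\item[(E2)] $\max_j|\zeta_j|\le0.1$, and the initial $W$ satisfies $\norm{W}_F\le r^{-2}$.
\item[(E3)] $\normD{\bar N}\le1$ and $\hE\bar N^2\le1$.
\item[(E4)] $\norm{\hat{\bmu}-\bmu}$, $\|\hat\Sigma-\Sigma\|_F$ and $\norm{\hat{\bg}-\bg}$ are at most $r^{-3/4}$.
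\item[(E5)] $\hE\norm{\tx}\le r^3$ and $\hE\,\one{\norm{\tx}>r^3}\le r^{-2}$.
\end{itemize}
Since $1+\psi_m\in[0,2]$, conditions (E1) and (E2) imply
\begin{equation}\label{eq:Phi}
\norm{\Phi(\bx)}^2\le1+0.87+0.02<1.9\qquad\text{for all }\bx .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
We first bound the probability that each condition fails.
\begin{itemize}
\item We have $\E\,\sigma(2\xi_j)^2\le1-\frac34\pr[|\xi_j|\le\frac14]<0.86$. So (E1) fails with probability $O(1/r)$, by the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities.
\item Since $\E\norm{W}_F^2=r^{-9}$, (E2) fails with probability at most $2re^{-\sqrt T/200}+r^{-5}=O(1/T)$.
\item The $\zeta_j$ are centered and independent of each other and of everything else in $\bar N$. Hence $\E\,\bar N(\bx)^2\le\beta^2$ for each $\bx$, and (E3) fails with probability at most $2\beta^2=2T^{-1/2}$.
\item Fix an initialization satisfying (E1), (E2) and $\normD{\bar N}\le1$. The three differences in (E4) are averages of $n$ i.i.d.\ centered vectors with second moment $O(1)$. So (E4) fails with probability $O(r^{3/2}/n)=O(r^{-1/2})$.
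\item The tail bound gives
\begin{equation}\label{eq:tail}
\pr[\norm{\tx}>r^3]\le2Qr^{-3}\le r^{-2}.
\end{equation}
All $n$ examples thus have $\norm{\tx}\le r^3$, except with probability $2Q/r$. This implies (E5).
\end{itemize}
When $\hE$ is the population expectation, (E4) is trivial, and (E5) follows from \eqref{eq:tail} and $\E\norm{\bx}\le Q$.

Now work on $\mathcal E$. At initialization, $\norm{\ba}\le\sqrt{2/r}$ and $\norm{\bb}\le r^{-1/2}$. Also $|h_j(\bx)|\le|b_j|+\norm{W}_F<1$ for all $\bx$, so $\sigma(h_j)=h_j$ and $\sigma'(h_j)=1$. The residual is $N_{\btheta_0}(\bx)-y=r^{3/2}+e(\bx,y)$, where $|e|\le\norm{\ba}+1\le2$. Recalling that $\xi_j=-ra_j$ and $\zeta_j=-rb_j$, the updated parameters are
\begin{align*}
a_0^{+}&=r^{3/2}-\hE[r^{3/2}+e]=-\hE e,\\
a_j^{+}&=a_j-\hE[(r+r^{-1/2}e)h_j]=\zeta_j+\Big(a_j-r\,\hE[h_j-b_j]-r^{-1/2}\hE[eh_j]\Big),\\
\bw_j^{+}&=\bw_j-a_j\hE[(r+r^{-1/2}e)\bphi]=\xi_j\bmu+\Big(\bw_j+\xi_j(\hat{\bmu}-\bmu)+r^{-3/2}\xi_j\hE[e\bphi]\Big).
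\end{align*}
Since $\sum_j(h_j-b_j)^2\le\norm{W}_F^2$, the large parentheses in the second line have total norm $O(r^{-1/2})$. By (E1), (E2) and (E4), those in the third line have total norm $O(r^{-1/4})$. Allowing for a perturbation of norm $1/r$, we get $\norm{\bv(\btheta_1)}\le2+O(r^{-1/4})\le3$. We also record that \eqref{eq:gradU} and (E5) give $\|\tU_1-\tU_0\|_F\lesssim1/r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}}

We will show that the iterates stay in the region
\begin{equation}\label{eq:region}
\norm{\bv(\btheta)}\le4T,\qquad\|\tU-\tU_0\|_F\le1 .
\end{equation}
Write $\nabla_{\bv}$ for the gradient in the top two layers. On $\mathcal E$, every $\btheta$ in this region has $\norm{\ba},\norm{W}_F\lesssim\sqrt r$. Hence, for all $\bx$,
\begin{equation}\label{eq:crude}
|N_{\btheta}(\bx)|+|\ell_{\bv(\btheta)}(\bx)|\lesssim\sqrt r,\qquad\norm{\nabla_{\bv}N_{\btheta}(\bx)}\lesssim1,\qquad\norm{\nabla_{\tU}N_{\btheta}(\bx)}_F\lesssim r^{-9/2}\norm{\tx}.
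\end{equation}

\begin{lemma}\label{lem:linear}
On $\mathcal E$, if $\btheta$ satisfies \eqref{eq:region} and $\norm{\tx}\le r^3$, then
\[
\norm{\nabla_{\bv}N_{\btheta}(\bx)-\Phi(\bx)}\lesssim T^{-3},\qquad|N_{\btheta}(\bx)-\ell_{\bv(\btheta)}(\bx)|\lesssim T^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\bphi'$ be the analogue of $\bphi=\bphi(\bx)$ computed with the current first layer. Then $\norm{\bphi'-\bphi}\le2m^{-1/2}r^3=2r^{-2}$. Write $a_j'=a_j-\zeta_j$ and $\bw_j'=\bw_j-\xi_j\bmu$. We have
\[
h_j-\bar h_j=\inner{\bw_j',\bphi}+\inner{\bw_j,\bphi'-\bphi},\qquad\text{so}\qquad\sum_j(h_j-\bar h_j)^2\lesssim T^2 .
\]
Put $s=r^{-1/3}$. Let $B$ be the set of $j$ for which $|h_j-\bar h_j|>s$ or $\big||\bar h_j|-1\big|\le s$. For $j\notin B$, the values $h_j$ and $\bar h_j$ lie in the same open linear piece of $\sigma$.

The first condition holds for $O(T^2r^{2/3})$ indices. For the second, let $\gamma$ be the standard Gaussian density. For any $z>0$, the set $\{\xi:\big||\xi|z-1\big|\le s\}$ consists of two intervals, of total Gaussian measure at most $(4s/z)\gamma(1/(2z))\le2s$. For $z=0$ it is empty. By (E1) with $z=1+\psi_m(\bx)$, the second condition holds for at most $4r^{2/3}$ indices. Hence
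\[
\sqrt{|B|/r}\lesssim Tr^{-1/6}=T^{-3}.
\]

The derivatives in $a_0$ agree. The gradients in $\ba$ differ by $O(T/\sqrt r)$, because $\sigma$ is $1$-Lipschitz. The gradient in $\bw_j$ is $r^{-1/2}(\zeta_j+a_j')\sigma'(h_j)\bphi'$. As $|\zeta_j|\le1$, these blocks differ from those of $\Phi$ by $O(T/\sqrt r+\sqrt{|B|/r}+r^{-2})$ in total norm. This proves the first bound.

For the second, $\sqrt r\,(N_{\btheta}-\ell_{\bv(\btheta)})$ equals
\[
\sum_ja_j'\big(\sigma(h_j)-\sigma(\bar h_j)\big)
+\sum_{j\in B}\zeta_j\big(\sigma(h_j)-\sigma(\bar h_j)-\sigma'(\bar h_j)(h_j-\bar h_j)\big)
+\sum_j\zeta_j\sigma'(\bar h_j)\inner{\bw_j,\bphi'-\bphi}.
\]
By Cauchy--Schwarz, the three sums are $O(T^2)$, $O(T\sqrt{|B|})$ and $O(1/r)$. Dividing by $\sqrt r$ gives $O(T^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Let $\bv_t=\bv(\btheta_t)$. Define the ideal iterates by $\bv_1^*=\bv_1$ and $\bv_{t+1}^*=(I-\Sigma)\bv_t^*+\bg$. By \eqref{eq:Phi}, the spectrum of $\Sigma$ lies in $[0,1.9]$, so $I-\Sigma$ does not increase norms. By (E3), $\norm{\bg}\le3$. Hence $\norm{\bv_t^*}\le3t$.

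Suppose that $\btheta_t$ satisfies \eqref{eq:region}. By \eqref{eq:crude} and (E5), the next step moves $\tU$ by $O(\sqrt r\cdot r^{-9/2}\cdot r^3+1/r)=O(1/r)$. For the top layers, write
\[
(N_{\btheta_t}-y)\nabla_{\bv}N_{\btheta_t}-(\ell_{\bv_t}-y)\Phi=(N_{\btheta_t}-\ell_{\bv_t})\nabla_{\bv}N_{\btheta_t}+(\ell_{\bv_t}-y)(\nabla_{\bv}N_{\btheta_t}-\Phi),
\]
and apply $\hE$. By (E3), $\hE|\ell_{\bv_t}-y|\lesssim T$. So by Lemma~\ref{lem:linear}, the inputs with $\norm{\tx}\le r^3$ contribute $O(T^{-2})$. The other inputs contribute $O(r^{-3/2})$, by \eqref{eq:crude} and (E5). Moreover $\hE[(\ell_{\bv_t}-y)\Phi]=\hat\Sigma\bv_t-\hat{\bg}$, which is within $O(Tr^{-3/4})$ of $\Sigma\bv_t-\bg$ by (E4). Including the perturbation, we obtain
\[
\norm{\bv_{t+1}-(I-\Sigma)\bv_t-\bg}\lesssim T^{-2}.
\]
By induction, for $1\le t\le T$,
\[
\norm{\bv_t-\bv_t^*}\le CtT^{-2},\qquad\|\tU_t-\tU_0\|_F\le Ct/r .
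\]
The induction closes because, for large $T$, these two bounds imply \eqref{eq:region}. Combining them with Lemma~\ref{lem:linear}, \eqref{eq:tail} and \eqref{eq:crude} gives
\begin{equation}\label{eq:close}
\normD{N_{\btheta_T}-\ell_{\bv_T^*}}\lesssim T^{-2}+\sqrt r\cdot r^{-1}+T^{-1}\lesssim T^{-1}.
\end{equation}

It remains to analyze the ideal iterates. Let $\Scal$ map $\bv$ to $\inner{\bv,\Phi}\in L^2(\Dcal)$. Then $\Sigma=\Scal^*\Scal$ and $\bg=\Scal^*(f-\bar N)$. The errors $e_t=\ell_{\bv_t^*}-f$ therefore satisfy $e_{t+1}=(I-\Scal\Scal^*)e_t$. For any $\bv$ we have $e_1=(\ell_{\bv}-f)+\Scal(\bv_1-\bv)$, so
\[
\normD{e_T}\le\normD{\ell_{\bv}-f}+\norm{\bv_1-\bv}\max_{0\le\lambda\le1.9}\sqrt\lambda\,|1-\lambda|^{T-1}.
\]
The maximum is $O(T^{-1/2})$, and $\norm{\bv_1}\le3$. Together with \eqref{eq:close}, this proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:products}}

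\begin{proof}
With $\gamma$ the standard Gaussian density, define
\[
p_l(\xi)\coloneqq-\frac{G_l'(1/|\xi|-1)}{2\xi^2\gamma(\xi)}.
\]
This function vanishes unless $\frac12\le|\xi|\le1$, and $|p_l|\le6\Lip(G_l)$. For $\xi\sim\Ncal(0,1)$ and $z\in[-1,1]$,
\begin{equation}\label{eq:gates}
\E\left[p_l(\xi)\,\sigma'(\xi(1+z))\right]=\int_0^{1/(1+z)}\frac{d}{dt}G_l(1/t-1)\,dt=G_l(z).
\end{equation}
Let $\bz_l=\big(0,(m^{-1/2}\chi_l(\bu_i,c_i))_{i\le m}\big)$ and $\hat q_l=\inner{\bz_l,\bphi}$. Let $\bv^\circ$ vanish in the coordinates $a_0,\dots,a_r$, and let its $\bw_j$ block be $r^{-1/2}\beta^{-2}\zeta_j\sum_lp_l(\xi_j)\bz_l$. Since $\E\norm{\bz_l}^2=\norm{\chi_l}_{L^2}^2$, Minkowski's inequality gives $\E\norm{\bv^\circ}\le6\Lambda/\beta=6\Lambda T^{1/4}$. Furthermore,
\[
\inner{\bv^\circ,\Phi}=\sum_l\hat G_l\,\hat q_l,\qquad\text{where}\qquad\hat G_l\coloneqq\frac1r\sum_j\frac{\zeta_j^2}{\beta^2}\,p_l(\xi_j)\sigma'(\bar h_j).
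\]

Fix $\bx$. Given the first layer, $\hat G_l$ is an i.i.d.\ average with variance $O(\Lip(G_l)^2/r)$, and its mean is $G_l(\psi_m)$ by \eqref{eq:gates}. Over the first layer, $\hat q_l$ and $\psi_m$ are i.i.d.\ averages with means $q_{\chi_l}$ and $\psi$. Their variances are at most $\norm{\chi_l}_{L^2}^2/m$ and $1/m$. We also have $|\hat q_l|\le\norm{\bz_l}$, $|G_l|\le\Lip(G_l)$ and $|q_{\chi_l}|\le\norm{\chi_l}_{L^2}$. So each of the three terms on the right of
\[
\hat G_l\hat q_l-G_l(\psi)q_{\chi_l}=\big(\hat G_l-G_l(\psi_m)\big)\hat q_l+G_l(\psi_m)\big(\hat q_l-q_{\chi_l}\big)+\big(G_l(\psi_m)-G_l(\psi)\big)q_{\chi_l}
\]
has root mean square $O(\Lip(G_l)\norm{\chi_l}_{L^2}/\sqrt r)$. Sum over $l$, integrate over $\bx$, and recall that $\E\,\bar N(\bx)^2\le\beta^2$. This gives $\E\normD{\ell_{\bv^\circ}-f^\circ}\lesssim\beta+\Lambda/\sqrt r\lesssim\Lambda T^{-1/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shells}}

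\begin{lemma}\label{lem:monotone}
Under Assumption~\ref{asm:data}, $\psi(\bx)$ is a non-increasing function $\psi(\rho)$ of $\rho=\norm{\bx}$, with values in $[0,1]$. If $L\ge4Q$, then $-\psi'(\rho)\gtrsim L^{-5}$ for all $\rho\in[1/L,L]$.
\end{lemma}
\begin{proof}
Let $K(c,s)=\frac12(\erf(c+s)+\erf(c-s))$. For $c>0$ this function is positive and even in $s$, and
\[
\partial_sK(c,s)=-\tfrac2{\sqrt\pi}e^{-c^2-s^2}\sinh(2cs).
\]
The average $\E_{\bx'}\erf(\inner{\bu,\bx'}+c)=\E_{\bx'}K(c,\inner{\bu,\bx'})$ is odd in $c$ and depends on $\bu$ only through $\norm{\bu}$. Hence $\psi$ is radial. Evaluate it at $(\rho,0,\dots,0)$, and average over the signs of $u_1$ and $c$. This gives
\[
\psi(\rho)=2\,\E\left[\one{c>0}\,K(c,\inner{\bu,\bx'})\,K(c,\rho|u_1|)\right]\in[0,1].
\]
Differentiating under the expectation,
\[
-\psi'(\rho)=2\,\E\left[\one{c>0}\,K(c,\inner{\bu,\bx'})\,|u_1|\,\big|\partial_sK(c,\rho|u_1|)\big|\right]\ge0 .
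\]
Restrict the expectation to the event that $c\in[1,2]$, $|u_1|\in[\frac1{2L},\frac1L]$ and $|\inner{\bu,\bx'}|\le1$. On this event, $K(c,\inner{\bu,\bx'})\ge\erf(1)/2$ and $\rho|u_1|\in[\frac1{2L^2},1]$. So the integrand is $\gtrsim L^{-3}$.

With probability at least $\frac12$ we have $\norm{\bx'}\le2Q$. For such $\bx'$, the bound $|u_1|\le1/L$ implies $|u_1x_1'|\le\frac12$. The sum $\sum_{i\ge2}u_ix_i'$ is a centered Gaussian, independent of $u_1$, with standard deviation at most $2Q$. It lies in $[-\frac12,\frac12]$ with probability $\gtrsim1/Q$. The event therefore has probability $\gtrsim1/(LQ)\ge L^{-2}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:harmonic}
Let $Y$ be a homogeneous harmonic polynomial of degree $l$, with mean square at most $1$ on the unit sphere. Let $l'$ be the odd element of $\{l,l+1\}$, and let $\chi(\bu,c)=Y(\bu)c^{l'-l}$. Then $\norm{\chi}_{L^2}^2\le(d+2l)^l$, and
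\[
q_\chi(\bx)=\erf^{(l')}(0)\,\big(3+2\norm{\bx}^2\big)^{-l'/2}\,Y(\bx),\qquad\text{where }|\erf^{(l')}(0)|\ge1 .
\]
\end{lemma}
\begin{proof}
The norm bound follows from $\E\norm{\bu}^{2l}\le(d+2l)^l$. Harmonic $Y$ satisfy the Hecke identity $Y(\nabla)e^{-\norm{\bu}^2/2}=(-1)^lY(\bu)e^{-\norm{\bu}^2/2}$. Integrating by parts in $\bu$, and in $c$ if $l'>l$, gives
\[
q_\chi(\bx)=Y(\bx)\,\E\erf^{(l')}(Z),\qquad Z\sim\Ncal(0,1+\norm{\bx}^2).
\]
Now differentiate the identity $\E\erf(Z+t)=\erf\big(t/\sqrt{3+2\norm{\bx}^2}\big)$ exactly $l'$ times at $t=0$. Finally, $|\erf^{(2j+1)}(0)|=\frac2{\sqrt\pi}\frac{(2j)!}{j!}\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shells}]
On shell $s$ we have $\Pi_{k,M}f=\sum_{l\le k}Y_{s,l}(\bx/\rho)$, where $Y_{s,l}$ is homogeneous and harmonic of degree $l$. This sum is a projection of $A_Mf$, which is bounded by $1$. So the sum, and each of its terms, has mean square at most $1$ on the unit sphere.

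Let $L=4QM/\epsilon^2$, and define the $L$-Lipschitz cutoffs
\[
\lambda_s(\rho)\coloneqq\min\left\{1,\ L\cdot\operatorname{dist}\big(\rho,\ \reals\setminus(I_s\cap[1/L,L])\big)\right\}.
\]
Set $f^\circ(\bx)=\sum_s\sum_{l\le k}\lambda_s(\rho)Y_{s,l}(\bx/\rho)$. This function equals $\Pi_{k,M}f$ unless $\rho>L$ or $\rho$ lies in a set of length at most $(2M+1)/L$. These radii have probability at most $4QM/L=\epsilon^2$. On each sphere, the difference of the two functions has mean square at most $1$. Hence $\normD{f^\circ-\Pi_{k,M}f}\le\epsilon$.

By Lemma~\ref{lem:harmonic},
\[
Y_{s,l}(\bx/\rho)=\omega_l(\rho)\,q_{\chi_{s,l}}(\bx),\qquad\omega_l(\rho)\coloneqq\frac{(3+2\rho^2)^{l'/2}}{\rho^{\,l}\erf^{(l')}(0)},\qquad\norm{\chi_{s,l}}_{L^2}\le(d+2k)^{k/2}.
\]
On $[1/L,L]$, both $|\omega_l|$ and $|\omega_l'|$ are at most $L^{C(k+1)}$. Define $G_{s,l}=(\lambda_s\omega_l)\circ\psi^{-1}$ on $[\psi(L),\psi(1/L)]\subseteq[0,1]$, and $G_{s,l}=0$ elsewhere. Since $\lambda_s$ vanishes outside $(1/L,L)$, Lemma~\ref{lem:monotone} shows that $G_{s,l}(\psi(\rho))=\lambda_s(\rho)\omega_l(\rho)$ for all $\rho>0$, and that $\Lip(G_{s,l})\le L^{C(k+1)}$. Summing over the $M(k+1)$ pairs $(s,l)$ gives the stated complexity.
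\end{proof}

\subsection{Proof of Thm.~\ref{thm:gd}}\label{app:gd}

\begin{proof}
Take $f^\circ$ from Proposition~\ref{prop:shells} with accuracy $\epsilon/2$, and let $\Lambda$ be the bound on its complexity. Take $\bv^\circ$ from Proposition~\ref{prop:products}. On $\mathcal E$, Proposition~\ref{prop:track} gives
\[
\normD{N_{\btheta_T}-f}\le\normD{\Pi_{k,M}f-f}+\frac\epsilon2+X,\qquad X\coloneqq\normD{\ell_{\bv^\circ}-f^\circ}+\frac{C(1+\norm{\bv^\circ})}{\sqrt T}.
\]
We have $\E X\lesssim\Lambda T^{-1/4}$. If $T\ge C(Q\Lambda/(\epsilon\delta))^4$, then Markov's inequality gives $\pr[X>\epsilon/2]\le\delta/2$, and Proposition~\ref{prop:first} gives $\pr[\mathcal E]\ge1-\delta/2$. The budget assumed in the theorem satisfies this condition. The proofs of Propositions~\ref{prop:first} and \ref{prop:track} cover perturbed updates and population gradients, so both variants follow as well.
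\end{proof}

\end{document}
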